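# A Dvoretzky–Kiefer–Wolfowitz Bound and the Optimal Scenario Count for Dominance-Constrained Models with Bounded Convex Lipschitz Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Homem-de-Mello and Mehrotra (2011) bound the probability that the sample average approximation of a dominance-constrained model misses the feasible region by more than a tolerance $\epsilon$. The model has $n$ variables in a compact set and $m$ convex Lipschitz criteria bounded by $K$. Their bound is an exponential in the sample size $N$, multiplied by a factor of order $\epsilon^{-(m+n+1)}$. Under the same assumptions we prove the bound $\Gamma\exp(-N\epsilon^2/(8K^2))$, where $\Gamma$ is independent of $\epsilon$ and $N$ and polynomial in $m$. The constant 8 is best possible in the worst case. For the semi-deviation criteria used in homeland security budgeting, $\Gamma$ is also polynomial in $n$.

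We then determine how many scenarios must be kept when the decision set is convex. Let $d$ be $n$ plus the dimension of the weight region. With the other parameters fixed, $O(\epsilon^{-2+6/(d+3)})$ selected and weighted scenarios give the same guarantee. For $n\ge2$ this order is optimal in the worst case, even with one benchmark and even if one asks only that no point feasible with margin $\epsilon$ be lost.

**Key Words:** Stochastic Dominance, Sample Average Approximation, Large Deviations, Scenario Reduction, Budget Allocation

## 1 Introduction

A budget is often judged by several uncertain criteria whose relative importance is disputed. One way to control risk is to require that the allocation stochastically dominate given benchmarks for every admissible weighting of the criteria. Optimization under dominance constraints goes back to Dentcheva and Ruszczyński (2003). Such models are usually solved on a finite set of scenarios, and their cost grows quickly with the size of that set.

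Hu et al. (2011) study a model of this kind, building on Hu et al. (2012); see Wang and Ahmed (2008) for ordinary expected value constraints. Let $S_N^0$ be the feasible region computed from $N$ independent samples, and let $S^{\pm\epsilon}$ be the true region with its constraints relaxed or tightened by $\epsilon$. In the notation of Section 2, their Theorem 1 states that

$$P(S^{-\epsilon}\subseteq S_N^0\subseteq S^\epsilon)\ge 1-2(a+q)\left(\frac{\max\{D,K,1\}\max\{2mK,4L\}}{\epsilon}\right)^{m+n+1}e^{-\frac{N\epsilon^2}{8(K+\iota)^2}}.\tag{1.1}$$

The known ways of removing the power of $1/\epsilon$ each lose something else. Chaining removes it at the price of a worse constant in the exponent (see Oliveira and Thompson (2017) and Cheng et al. (2026) for stochastic programs). Rademacher averages and bounded differences (Bartlett and Mendelson 2002) keep Hoeffding's exponent, but bring a factor exponential in $\sqrt N\epsilon$. Talagrand (1994) reduces that factor to a power of $\sqrt N\epsilon$ whose degree grows with the dimension. A constant factor together with Hoeffding's exponent is known for univariate distribution functions (Dvoretzky et al. 1956; Massart 1990), and it already fails for bivariate ones (Kiefer 1961).

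Scenarios may also be selected, using the structure of the problem (Henrion and Römisch 2022). Sparsification results for sums of norms have order $\epsilon^{-2}$, up to logarithms (Jambulapati et al. 2023; Reis and Rothvoss 2026). Smaller exponents are known for positive parts of affine functions in fixed dimension, through the approximation of zonoids (Bourgain et al. 1989; Matoušek 1996; Siegel 2023). These results approximate a function uniformly and from both sides. They do not determine the cost of approximating a feasible region, which sees only the sign of the largest constraint.

This paper improves (1.1) in two ways. First, for independent sampling, we replace its prefactor by one that is free of $\epsilon$ and $N$ and polynomial in $m$, with the best possible exponent. Second, we find the optimal worst-case order of the number of selected scenarios for $n\ge2$. It is governed by one dimension fewer than the number of variables in the constraint functions, and it is forced by the inner inclusion alone.

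Section 2 gives the model. Section 3 states the results, and Section 4 specializes them to homeland security budgeting. Section 5 concludes. All proofs are in Appendix A.

## 2 Definitions and Models

### 2.1 The Dominance-Constrained Model

Let $A$ be a random matrix with law $P$, and let $M(x,A)\in\mathbb R^m$ be the vector of losses of a decision $x\in\mathcal X\subseteq\mathbb R^n$. The weight region $\mathcal P$ is the convex hull of points $v^1,\dots,v^a$ of the unit simplex in $\mathbb R^m$. Its dimension is $r\le m-1$. The benchmarks are $y^1,\dots,y^q\in\mathcal X$, and $\iota\ge0$ is a relaxation parameter. Put

$$H(x,\eta,w,A):=(w^TM(x,A)-\eta)_+ .$$

For a law $Q$ of $A$, define

$$f_Q^i(x):=E_Q[(v^i)^TM(x,A)],\qquad g_Q^k(x,\eta,w):=E_Q[H(x,\eta,w,A)-H(y^k,\eta,w,A)]-\iota .$$

The model minimizes $z$ subject to $f_P^i(x)\le z$ and $g_P^k(x,\eta,w)\le0$ for all $i,k,\eta$ and all $w\in\mathcal P$.

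### 2.2 Assumptions and Feasible Regions

We use the assumptions of Hu et al. (2011), with constants $D,K,L>0$.

**(A1).** $\mathcal X$ is a compact subset of $[-D,D]^n$.

**(A2).** $\|M(x,A)\|_\infty\le K$ for all $x\in\mathcal X$, almost surely.

**(A3).** Almost surely, $M(\cdot,A)$ is convex and $\|M(x,A)-M(x',A)\|_\infty\le L\|x-x'\|_\infty$ on $\mathcal X$.

We discard the exceptional null set and write $R:=LD/K$. For real $\epsilon$, let $S_Q^\epsilon$ be the set of $(z,x)\in[-K,K]\times\mathcal X$ such that

$$f_Q^i(x)-z\le\epsilon,\qquad g_Q^k(x,\eta,w)\le\epsilon\qquad\text{for all } i,\ k \text{ and } (\eta,w)\in[-K,K]\times\mathcal P .$$

Let $P_N$ be the empirical law of independent samples $A^1,\dots,A^N$. We abbreviate $S^\epsilon:=S_P^\epsilon$ and $S_N^\epsilon:=S^\epsilon_{P_N}$, and set

$$\Delta_N:=\sup_{(x,\eta,w)\in\mathcal X\times[-K,K]\times\mathcal P}|E_{P_N}H-E_PH| .$$

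Since $H(x,-K,w,A)=w^TM(x,A)+K$, every constraint has sampling error at most $2\Delta_N$. Therefore

$$S^{t-2\Delta_N}\subseteq S_N^t\subseteq S^{t+2\Delta_N}\qquad\text{for all real }t.\tag{2.1}$$

## 3 Sample Average Approximation

### 3.1 Convergence

We begin with an inequality for mixtures. The number $\ell_i$ below can be read as a code length for $\gamma_i$.

**Proposition 1** *Let $\gamma_1,\gamma_2,\dots$ be measurable functions of $A$ with values in $[0,1]$. Let $\sum_ie^{-\ell_i}\le1$ and $\kappa\ge1$. Let $\mathcal U$ be a countable set of convex combinations $U=\sum_i\omega_i\gamma_i$, each with $\sum_i\omega_i\ell_i\le\kappa$. Then, for an absolute constant $C$, all $N$ and all $\epsilon>0$,*

$$P\Big(\sup_{U\in\mathcal U,\ \tau\in[0,1]}|(E_{P_N}-E_P)(U-\tau)_+|>\epsilon\Big)\le e^{C\kappa}e^{-2N\epsilon^2}.$$

This leads to the first main result. The proofs are in Appendices A.2 and A.3, and they do not use the convexity in (A3).

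**Theorem 1** *Assume (A1)–(A3). There is an absolute constant $C$ such that, with*

$$\Gamma:=\min\Big\{64\cdot130^{\,r}(2+32R)^n,\ \big[\min\{a,m\}\,(2+R)^n\big]^C\Big\},$$

*we have $P(\Delta_N>\epsilon)\le\Gamma e^{-N\epsilon^2/(2K^2)}$ for all $N$ and all $\epsilon>0$. Consequently,*

$$P(S^{-\epsilon}\subseteq S_N^0\subseteq S^\epsilon)\ge1-\Gamma e^{-\frac{N\epsilon^2}{8K^2}} .$$

*For $\beta\in(0,1)$, this probability is at least $1-\beta$ once $N\ge8K^2\epsilon^{-2}\ln(\Gamma/\beta)$.*

By (2.1), one event gives the inclusions for all benchmarks in $\mathcal X$ and all $\iota$ simultaneously. Benchmarks outside $\mathcal X$ that obey the bound in (A2) cost a factor $q+1$, since the theorem applies to each of them as a one-point decision set.

For $\epsilon\le K/65$, the base of the power in (1.1) is at least $\max\{130,260R\}$. In that range the explicit value of $\Gamma$ already implies (1.1). The ratio of the two prefactors grows like $\epsilon^{-(m+n+1)}$ as $\epsilon\to0$.

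The next result, proved in Appendix A.4, limits further improvement. Let $\bar\sigma_N$ be the mean of $N$ independent uniform signs.

**Proposition 2** *Let $n\ge2$, $R\ge216$, $q=\lfloor\frac12(R/54)^{(n-1)/2}\rfloor$ and $F=mq$. There is an instance satisfying (A1)–(A3), with $\mathcal P$ the unit simplex, such that for all $N$ and all $0<\epsilon=\iota\le K$,*

$$P(S^{-\epsilon}\not\subseteq S_N^0)\ge1-P\big(\bar\sigma_N\le\epsilon/(2K)\big)^F .$$

Take $\epsilon=2Ks/\sqrt N$ and let $N\to\infty$. The right side tends to $1-\Phi(s)^F$, where $\Phi$ is the normal distribution function. Letting $s\to\infty$ shows that 8 cannot be replaced by a smaller number in Theorem 1. Taking $s^2=2\ln(2F)$ shows that every valid prefactor is at least a constant times $F/\sqrt{\ln(2F)}$. So for $n\ge2$ and $R$ above an absolute constant, $\ln m+n\ln R$ is the exact worst-case order of $\ln\Gamma$.

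### 3.2 Scenario Selection

Proposition 2 shows that independent sampling needs order $\epsilon^{-2}$ draws. The model that is finally solved need not contain them all. The function $H$ has $n+r+1$ free variables, but the relevant dimension turns out to be

$$d:=n+r .$$

**Theorem 2** *Assume (A1)–(A3), with $\mathcal X$ convex. Let $0<\epsilon\le K$, $\beta\in(0,1)$ and $N\ge32K^2\epsilon^{-2}\ln(\Gamma/\beta)$. Without knowledge of $P$, one can choose a law $Q$ supported on at most*

$$C_{n,m,q}\left(\frac{K+LD}{\epsilon}\right)^{2d/(d+3)}$$

*of the samples such that $S^{-\epsilon}\subseteq S_Q^0\subseteq S^\epsilon$ with probability at least $1-\beta$. The constant depends only on $n,m,q$. If $d\ge4$, the same bound holds with equal weights, repetitions being allowed and counted.*

No choice of scenarios and weights gives a better exponent. Note that $S^{-\epsilon}$ is empty for $\epsilon>\iota$, as one sees by taking $\eta=K$.

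**Theorem 3** *Fix $n\ge2$, a compact convex $\mathcal X\subset\mathbb R^n$ with nonempty interior, a weight region $\mathcal P$, and $K,L>0$. There are $c,\iota_0>0$ with the following property. For all $0<\epsilon\le\iota\le\iota_0$ there is an instance satisfying (A1)–(A3), with one benchmark and finitely supported $P$, in which every law $Q$ on the support of $P$ with $S^{-\epsilon}\subseteq S_Q^0$ has at least $c\,\epsilon^{-2d/(d+3)}$ atoms.*

The proofs are in Appendices A.5 and A.6.

## 4 The Homeland Security Budget Allocation Model

In the application of Hu et al. (2011), each row of $A$ is a probability vector of risk shares, and

$$\mathcal X=\{x\ge0:\|x\|_1\le1\},\qquad M_i(x,A)=\sum_{j=1}^n(A_{ij}-x_j)_+ .\tag{4.1}$$

Here the prefactor is polynomial in the number of sites as well. Appendix A.7 has the proof.

**Proposition 3** *For (4.1) there is an absolute constant $C$ such that, for all $N$ and all $\epsilon>0$,*

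$$P(S^{-\epsilon}\subseteq S_N^0\subseteq S^\epsilon)\ge1-(2mn)^Ce^{-N\epsilon^2/2}.$$

Thus $2\epsilon^{-2}[C\ln(2mn)+\ln(1/\beta)]$ samples suffice, whereas the size required by (1.1) grows faster than linearly in $m+n$. In the study of ten urban areas, $n=10$ and $r=3$, so Theorem 2 retains $O(\epsilon^{-13/8})$ scenarios.

## 5 Conclusions

For bounded Lipschitz criteria, the sampled feasible region obeys an inequality of Dvoretzky–Kiefer–Wolfowitz type with the optimal exponent. For convex models with $n\ge2$, the worst-case number of scenarios that must be retained has order $\epsilon^{-2+6/(n+r+3)}$.

Some limits remain. We have not evaluated the absolute constants $C$. Theorem 2 bounds the size of the final model, not the time needed to select its scenarios. The instances in Theorem 3 depend on $\epsilon$ and are not of the special form (4.1), for which fewer scenarios may suffice.

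## A Proofs

Write $Z_Q(f):=\sum_{j=1}^N(f(A^j)-E_Qf)$ and $Z:=Z_P$. The $\sigma_j$ are independent uniform signs, and $|\cdot|$ is the Euclidean norm on vectors. By continuity, suprema may be taken over countable dense sets of parameters. The positive constants $c,C$ may change from line to line. They are absolute unless stated otherwise.

### A.1 An Expansion Lemma

The lemma is a form of chaining in which the bounds on the increments add up to exactly one. This is what preserves Hoeffding's constant.

**Lemma 1** *Let $\mathcal F$ be a class of measurable functions with values in $[-1,1]$. For $l\ge1$ let $T_l\subseteq\mathcal F$ be a finite $2^{-l-1}$-net in the supremum norm. There are sets $\mathcal G_l$ of measurable functions with values in $[-1,1]$, with $|\mathcal G_l|\le|T_l|$, such that every $f\in\mathcal F$ equals $\sum_{l\ge1}2^{-l}\gamma_l$ for some $\gamma_l\in\mathcal G_l$.*

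*Proof:* Give each element of $T_{l+1}$ a parent in $T_l$ within distance $2^{-l-1}$. Fix $f$. The sets $\{h\in T_l:\|f-h\|_\infty\le2^{-l}\}$ are finite and nonempty, and the parent map sends each into the preceding one. König's lemma gives a branch $h_1,h_2,\dots$ with $\|f-h_l\|_\infty\le2^{-l}$.

Put $b_0=0$, and let $b_l$ be the pointwise projection of $h_l$ onto $[b_{l-1}-2^{-l},b_{l-1}+2^{-l}]$. We claim that $|f-b_l|\le2^{-l}$. This holds for $l=0$. If it holds for $l-1$, the interval just defined meets $[f-2^{-l},f+2^{-l}]$. The latter interval contains $h_l$, so it also contains the projection $b_l$.

Now set $\gamma_l=2^l(b_l-b_{l-1})$. This function is bounded by 1 and is determined by $h_l$, because $h_l$ determines its ancestors. □

### A.2 Proof of Proposition 1

It suffices to show, for $0<|\lambda|\le4$, that

$$E\exp\Big(\sup_h\lambda Z(h)\Big)\le e^{N\lambda^2/8+C\kappa},\tag{A.1}$$

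where $h=(U-\tau)_+$ is indexed by the pair $(U,\tau)$. Indeed, for $\epsilon<1$ we apply Markov's inequality with $\lambda=\pm4\epsilon$, and for $\epsilon\ge1$ the event is empty. As in Talagrand (1994), we sort the functions by how far they are from maximal variance. We measure this by

$$\delta(h):=\tau+E[U(1-U)] .$$

*Step 1: a gain over Hoeffding's lemma.* With $V=\max\{U,\tau\}$ we have

$$\tfrac12-\big|h-\tfrac{1-\tau}2\big|=\min\{V-\tfrac\tau2,\ 1+\tfrac\tau2-V\}\ge\tfrac14\big(\tau+U(1-U)\big).$$

To see the inequality, note that the first entry is at least $V/2$. The second equals $1-U+\tau/2$ if $U\ge\tau$, and is at least $1/2$ otherwise. Hence

$$(h-\tfrac{1-\tau}2)^2\le\tfrac14-\tfrac18\big(\tau+U(1-U)\big).$$

Let $\Lambda_h(\mu)=\ln Ee^{\mu(h-Eh)}$. For $|\mu|\le4$, the derivative $\Lambda_h''(\mu)$ is the variance of $h$ under a law whose density is at least $e^{-4}$. Integrating twice gives

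$$\Lambda_h(\lambda)\le\lambda^2\big(\tfrac18-c_0\delta(h)\big),\qquad c_0=e^{-4}/16.\tag{A.2}$$

*Step 2: centers.* Let $k\ge4$ be an integer, chosen at the end. We use Maurey's sampling argument (Pisier 1981). Draw $k$ independent indices from $\omega$, and let $\hat U$ be the average of the corresponding $\gamma_i$. The mean of $E(U-\hat U)^2$ is at most $E[U(1-U)]/k$, and the mean total code length is at most $k\kappa$. By Markov's inequality, some $k$-tuple has

$$E(U-\hat U)^2\le3\delta(h)/k$$

and total length at most $3k\kappa$. Since $\sum_ie^{-\ell_i}\le1$, at most $e^{3k\kappa}$ tuples have such a length.

Put $\hat\tau=\lfloor k\tau\rfloor/k$, so that $(\tau-\hat\tau)^2\le\tau/k$. Call $(\hat U,\hat\tau)$ the center of $h$, and let $h_0=(\hat U-\hat\tau)_+$. Then $E(h-h_0)^2\le8\delta(h)/k$.

Fix a center and an integer $i\ge0$. Let $\mathcal C$ consist of the $h$ with that center and with $i\le N\lambda^2\delta(h)<i+1$. Suppose that $\mathcal C$ is nonempty, and put $t=(i+1)/(N\lambda^2)$.

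*Step 3: change of measure.* Let $Q$ have density proportional to $e^{\lambda h_0}$ with respect to $P$. This density is at most $e^4$. For $u=h-h_0$, Jensen's inequality gives

$$\Lambda_h(\lambda)-\Lambda_{h_0}(\lambda)=\ln E_Qe^{\lambda(u-Eu)}\ge\lambda(E_Qu-Eu).$$

It follows that

$$\lambda Z(h)\le[\lambda Z(h_0)-N\Lambda_{h_0}(\lambda)]+N\Lambda_h(\lambda)+\lambda Z_Q(u).$$

The exponential of the bracket is the density of $Q^N$ with respect to $P^N$. Let $W=\sup_{h\in\mathcal C}\operatorname{sgn}(\lambda)Z_Q(h-h_0)$. By (A.2),

$$E\exp\Big(\sup_{h\in\mathcal C}\lambda Z(h)\Big)\le e^{N\lambda^2/8-c_0i}\,E_Qe^{|\lambda|W}.\tag{A.3}$$

*Step 4: the local process.* Let $s=\mathbf 1\{\hat U>1/2\}$. Considering the cases $|U-\hat U|\le1/4$ and $|U-\hat U|>1/4$ gives

$$|U-s|\le4U(1-U)+16(U-\hat U)^2 .$$

Thus $E_Q|U-s|\le Ct$ on $\mathcal C$. Also $\tau\le\min\{t,1\}\le\sqrt t$. Symmetrization and the contraction principle (Boucheron et al. 2013, Chapter 11) yield

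$$E_QW\le2E_Q\sup_{\mathcal C}\sum_j\sigma_j(U(A^j)-\tau)\le2E_Q\sup_{\mathcal C}\sum_j\sigma_j|U-s|(A^j)+2\sqrt{Nt}.$$

In the last step we subtracted the centered sum $\sum_j\sigma_js(A^j)$ and absorbed the signs $1-2s(A^j)$ into $\sigma_j$.

Because $s$ takes only the values 0 and 1, we have $|U-s|=\sum_\nu\omega_\nu e_\nu$ with $e_\nu=|\gamma_\nu-s|$. Let $\alpha=|\lambda|/k\le1$ and

$$\Xi=\sup_\nu\Big[\alpha\sum_j\sigma_je_\nu(A^j)-N\alpha^2E_Qe_\nu-\ell_\nu\Big].$$

From $\cosh(\alpha e_\nu)\le1+\alpha^2e_\nu$ we get $E_Qe^\Xi\le\sum_\nu e^{-\ell_\nu}\le1$, so $E_Q\Xi\le0$. Averaging the brackets with the weights $\omega_\nu$ gives, on $\mathcal C$,

$$\alpha\sum_j\sigma_j|U-s|(A^j)\le\Xi+CN\alpha^2t+\kappa .$$

Since $|\lambda|\sqrt{Nt}=\sqrt{i+1}\le(i+1)/k+k$, we conclude that

$$|\lambda|E_QW\le C\big((i+1)/k+k\kappa\big).$$

Bousquet's inequality (Boucheron et al. 2013, Theorem 12.5) applies to a supremum $W$ of sums of $N$ i.i.d. centered terms that are bounded by 2 and have variance at most $v$. It states that

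$$\ln Ee^{\mu(W-EW)}\le(Nv/4+EW)(e^{2\mu}-2\mu-1)\qquad(\mu\ge0).$$

Under $Q$ we may take $v=Ct/k$. As $|\lambda|\le4$, we obtain

$$\ln E_Qe^{|\lambda|W}\le C_1\big((i+1)/k+k\kappa\big),$$

where $C_1$ is absolute and does not depend on $k$.

Choose $k\ge2C_1/c_0$. Summing (A.3) over $i\ge0$ and over the at most $(k+1)e^{3k\kappa}$ centers proves (A.1). □

### A.3 Proof of Theorem 1

*The explicit prefactor.* The functions $H/K-1$ take values in $[-1,1]$. A change of parameters moves $H$ by at most $L\|x-x'\|_\infty+|\eta-\eta'|+K\|w-w'\|_1$. For $u=2^{-l-1}\le1/4$, take the following nets:

- a $Ku/(2L)$-net of $\mathcal X$ with at most $\lceil4R/u\rceil^n$ points;
- a $Ku/4$-net of $[-K,K]$ with $4/u$ points;
- a $u/4$-net of $\mathcal P$ in $\ell_1$ with at most $(1+16/u)^r$ points, which exists by the volume argument.

Their product gives a $u$-net $T_l$ of the class with $|T_l|\le Bu^{-(n+r+1)}$, where $B=4(4R+\frac14)^n(65/4)^r$. Lemma 1, Hölder's inequality and Hoeffding's lemma give

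$$E\exp\Big(\sup\lambda Z(H/K)\Big)\le\prod_{l\ge1}\Big(E\max_{\gamma\in\mathcal G_l}e^{\lambda Z(\gamma)}\Big)^{2^{-l}}\le e^{N\lambda^2/2}\prod_{l\ge1}|T_l|^{2^{-l}} .$$

Since $\sum_l2^{-l}(l+1)=3$, the last product is at most $8^{n+r+1}B=32\cdot130^r(2+32R)^n$. Now apply Markov's inequality with $\lambda=\pm\epsilon/K$.

*The prefactor polynomial in $m$.* Let $\bar m=\min\{a,m\}$. Every $w\in\mathcal P$ is a convex combination of $\bar m$ fixed points $v$ of the simplex, namely the $v^i$ or the coordinate vectors. For each such $v$, the class $\{v^TM(x,\cdot)/K:x\in\mathcal X\}$ has $u$-nets of size at most $((1+2R)/u)^n$.

Apply Lemma 1 to each of these classes. For $\gamma\in\mathcal G_l$, give the function $(1+\gamma)/2$ the length $\ln(\bar m2^l|\mathcal G_l|)$. These lengths satisfy $\sum e^{-\ell}\le1$. Every $U=(w^TM(x,\cdot)+K)/(2K)$ is a mixture of these functions with mean length at most

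$$\kappa=\ln(4\bar m)+n\ln(8+16R).$$

Finally, $H=2K(U-\tau)_+$ with $\tau=(\eta+K)/(2K)$, so Proposition 1 gives the second value of $\Gamma$. The statement about feasible regions follows from (2.1). □

### A.4 Proof of Proposition 2

We use random maxima of affine functions, as Feldman (2016) does. Let $\rho^2=6/R$. Choose a maximal set of points $\xi^j\in[-1,1]^{n-1}$ at mutual distance at least $\rho\sqrt{n-1}$. Comparing volumes shows that it has at least $(3\rho)^{-(n-1)}\ge2q$ points, and we keep $2q$ of them.

Let $\mathcal X$ be the convex hull of the points $x^j=D(\xi^j,|\xi^j|^2/(n-1))$. For $x=(x',x_n)$ put

$$\phi_j(x)=1-\frac2{\rho^2}\left(\frac{x_n}D-\frac{2\langle\xi^j,x'\rangle/D-|\xi^j|^2}{n-1}\right).$$

This affine function equals 1 at $x^j$ and is at most $-1$ at the other points. Its Lipschitz constant for $\|\cdot\|_\infty$ is at most $6/(\rho^2D)=L/K$.

Let $A$ encode independent uniform signs $\sigma_{ij}$ for $i\le m$ and $j\le q$, and put $\sigma_{i,j+q}=-\sigma_{ij}$. Define

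$$M_i(x,A)=K\max\big(\{-1\}\cup\{\phi_j(x):\sigma_{ij}=1\}\big),\qquad y^k=x^{k+q}.$$

Then (A1)–(A3) hold and $M_i(x^j,A)=K\sigma_{ij}$. All the vectors $M(x^j,A)$ have the same law, with mean zero, so $(K,x^k)\in S^{-\epsilon}$ for each $k\le q$.

Consider the $k$th sampled dominance constraint at $x^k$, with $\eta=-K$ and $w$ the $i$th coordinate vector. It fails when the sample mean of $\sigma_{ik}$ exceeds $\epsilon/(2K)$. These $F$ events are independent. □

### A.5 Proof of Theorem 2

We need an auxiliary thinning lemma. Its proof follows the discrepancy scheme of Matoušek (1996) and Siegel (2023). The nets control a point and a subgradient together, an idea found in Minty (1962) and Dudley (1974).

**Lemma 2** *Consider $F$ families of convex 1-Lipschitz functions $\phi_t:\Theta\to[-1,1]$, all indexed by the same finite set. Each family has its own convex domain $\Theta$ in the unit ball of $\mathbb R^d$. For each probability vector $p$ and integer $k\ge1$, there is a probability vector $p'$ with at most $k$ nonzero entries such that, in every family,*

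$$\sup_\Theta\Big|\sum_t(p_t-p'_t)\phi_t\Big|\le C_{d,F}\,k^{-1/2-3/(2d)} .$$

*If $d\ge4$, the entries of $p'$ may be taken to be multiples of $1/k$.*

*Proof:* Constants here depend on $d$ and $F$. We use the partial coloring theorem of Lovett and Meka (2015). Given $\chi^0\in[-1,1]^s$, unit vectors $u_j$, and numbers $c_j\ge0$ with $\sum_je^{-c_j^2/16}\le s/16$, there is $\chi\in[-1,1]^s$ with at least $s/2$ entries equal to $\pm1$ and with $|\langle\chi-\chi^0,u_j\rangle|\le c_j$ for all $j$. This exact form, with countably many constraints, follows from theirs by compactness.

*One coloring.* Take $s\ge32$ indices, multipliers $\lambda_t\in[0,1]$, and any $\chi^0$. We claim that there is such a $\chi$ with $\sum_t(\chi_t-\chi^0_t)\lambda_t=0$ and, in every family,

$$\sup_\Theta\Big|\sum_t(\chi_t-\chi_t^0)\lambda_t\phi_t\Big|\le Cs^{1/2-3/(2d)}.\tag{A.4}$$

Absorb $\lambda_t$ into $\phi_t$ and choose subgradients $\nabla\phi_t$ of norm at most 1. Put $\zeta(\theta)=\theta+s^{-1}\sum_t\nabla\phi_t(\theta)$, which lies in the ball of radius 2. Suppose that $|\zeta(\theta)-\zeta(\theta')|\le\delta$. By monotonicity of subgradients, both $|\theta-\theta'|$ and the distance between the two mean subgradients are at most $\delta$. The numbers

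$$B_t=\phi_t(\theta)-\phi_t(\theta')-\langle\nabla\phi_t(\theta'),\theta-\theta'\rangle$$

satisfy $0\le B_t\le\langle\nabla\phi_t(\theta)-\nabla\phi_t(\theta'),\theta-\theta'\rangle$. Hence $B_t\le2\delta$ and $\sum_tB_t\le s\delta^2$, so $\sum_tB_t^2\le2s\delta^3$.

For $l\ge0$, take a maximal $2^{-l}$-separated subset of $\zeta(\Theta)$ and fix a preimage of each of its points. Given $\theta$, let $\theta_l$ be the chosen preimage of a net point nearest to $\zeta(\theta)$. Let $a_l(\theta)\in\mathbb R^s$ have entries $\phi_t(\theta_l)+\langle\nabla\phi_t(\theta_l),\theta-\theta_l\rangle$, and put $a_{-1}=0$. Then

$$(\phi_t(\theta))_t=\sum_{l\ge0}(a_l-a_{l-1}),\qquad|a_l-a_{l-1}|\le C\sqrt s\,2^{-3l/2}.$$

Each increment lies in a subspace of dimension at most $d+1$ determined by the pair $(\theta_{l-1},\theta_l)$, or by $\theta_0$ when $l=0$. The images of such a pair are within $3\cdot2^{-l}$ of each other, so at most $C2^{ld}$ pairs occur. Orthonormal bases of these subspaces, over all families, contain at most $C_12^{ld}$ vectors.

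Define the real number $l_0$ by $C_12^{l_0d}=s/128$. Give the basis vectors of level $l$ the threshold $c_l=(32d\ln2\,(l-l_0)_+)^{1/2}$. Their total contribution to the coloring condition is at most $(s/128)\sum_l2^{-d|l-l_0|}\le s/32$. The constraint in the direction $(\lambda_t)$, with threshold zero, contributes $1\le s/32$. So a coloring exists, and its error is at most $C\sqrt s\sum_l2^{-3l/2}c_l\le C\sqrt s\,2^{-3l_0/2}$. This proves (A.4).

*Reducing the support.* We may assume $k\ge64$. If $p$ has $s>k$ nonzero entries, the smallest $\lceil s/2\rceil$ of them are at most $2/s$. Apply (A.4) to these, with $\lambda_t=sp_t/2$ and $\chi^0=0$. After a possible change of sign, at least $s/8$ entries of $\chi$ equal $-1$. Replace these $p_t$ by $p_t(1+\chi_t)$. The total mass is unchanged, the support has size at most $7s/8$, and the error is at most $Cs^{-1/2-3/(2d)}$. Repeat until the support has size at most $k$. The errors are dominated by a geometric series with the required sum.

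*Equal weights.* Let $d\ge4$. At most $k$ of the numbers $kp'_t$ have nonzero fractional parts $b_t$. Apply (A.4) to them with $\lambda_t=1$ and $\chi_t^0=2b_t-1$, and replace $b_t$ by $(1+\chi_t)/2$. This preserves the sum and at least halves the number of fractional entries. Repeat until fewer than 32 remain, then round those while preserving their integer sum. Since $1/2-3/(2d)>0$, the added error is at most

$$\frac Ck\Big(1+\sum_{j\ge0}(2^{-j}k)^{1/2-3/(2d)}\Big)\le Ck^{-1/2-3/(2d)}.\qquad\square$$

We now prove Theorem 2, with constants depending on $n,m,q$. Put $\rho=\epsilon/2$. By Theorem 1, $2\Delta_N\le\rho$ with probability at least $1-\beta$. In view of (2.1), it suffices to find, for every sample, a law $Q$ of the stated size with

$$S_N^{-\rho}\subseteq S_Q^0\subseteq S_N^\rho.\tag{A.5}$$

Let $h(x)=\max_{k,\eta,w}g^k_{P_N}(x,\eta,w)$, and define $h_Q$ likewise from $Q$. Both functions are convex and continuous. Let $x_0$ minimize $h$, and put $\mathcal C_\pm=\{x\in\mathcal X:h(x)\le\pm\rho\}$. By the minimax theorem there is a probability measure $\mu$ on the triples $(k,\eta,w)$ with $\int g^k_{P_N}(x,\eta,w)\,d\mu\ge h(x_0)$ for all $x\in\mathcal X$.

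Suppose that $Q$ reproduces the $P_N$-expectations of the following functions to within $\rho/8$:

1. $M_i(x,A)$ and $\int H(x,\eta,w,A)\,d\mu$, for all $i$ and all $x\in\mathcal X$;
2. $H(x,\eta,w,A)$, for all $(\eta,w)$ and $x\in\{x_0,y^1,\dots,y^q\}$;
3. $H(x,\eta,w,A)$, for all $(\eta,w)$ and $x\in\partial\mathcal C_-\cup\partial\mathcal C_+$, with boundaries taken in $\mathbb R^n$.

*These conditions imply (A.5).* Item 1 handles the constraints that involve $z$. By items 2 and 3, $|h_Q-h|\le\rho/4$ at $x_0$ and on both boundaries. Thus $h_Q<0$ on $\partial\mathcal C_-$, and hence on its convex hull $\mathcal C_-$. This gives the first inclusion.

For the second, let $h(x)>\rho$. If $h(x_0)>\rho/2$, then items 1 and 2 give $h_Q(x)\ge\int g_Q^k\,d\mu>\rho/4$. Otherwise, let $u$ be the last point of the segment from $x_0$ to $x$ that lies in $\mathcal C_+$. Then $u\in\partial\mathcal C_+$ and $h(u)=\rho$, so $h_Q(u)\ge3\rho/4\ge h_Q(x_0)$. Convexity gives $h_Q(x)\ge h_Q(u)>0$.

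*The boundary needs only $d$ variables.* Extend each $M_i(\cdot,A)$ to a convex $L$-Lipschitz function on $\mathbb R^n$ by infimal convolution with $L\|\cdot\|_\infty$. Let $\mathcal C$ be one of the sets $\mathcal C_\pm$, assumed nonempty. Cover $\partial\mathcal C$ by $2n$ pieces, according to the position and sign of a coordinate of largest modulus of an outer normal.

Consider the piece with normals $(\nu,-1)$, $\|\nu\|_\infty\le1$; the others are symmetric. At a point $\bar x=(\bar x',\bar x_n)$ of this piece, $x_n-\bar x_n\ge-\|x'-\bar x'\|_1$ for all $x\in\mathcal C$. So the piece lies on the graph of the convex Lipschitz function

$$\varphi(\xi)=\min_{x\in\mathcal C}\,(x_n+\|\xi-x'\|_1),\qquad\xi\in[-D,D]^{n-1}.$$

The function $M_i(x,A)+Lx_n$ is convex, and nondecreasing in $x_n$. Therefore $\tilde M_i(\xi,A):=M_i((\xi,\varphi(\xi)),A)+L\varphi(\xi)$ is convex in $\xi$. Since the weights sum to one, on the graph we have

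$$H=(w^T\tilde M(\xi,A)-\eta')_+,\qquad\eta'=\eta+L\varphi(\xi).$$

Regard $\eta'$ as a free variable. This family has $(n-1)+1+r=d$ variables.

*Application of Lemma 2.* Measure $\xi$ in units of $D$, and measure $\tilde M$ and $\eta'$ in units of $K+LD$. All ranges and Lipschitz constants are then at most $C$. For two points with midpoint $(\bar\xi,\bar w)$, convexity of $\tilde M$ and $\bar w\ge0$ give

$$\tfrac12\big[w_1^T\tilde M(\xi_1)+w_2^T\tilde M(\xi_2)\big]\ge\bar w^T\tilde M(\bar\xi)+\tfrac14(w_1-w_2)^T\big(\tilde M(\xi_1)-\tilde M(\xi_2)\big).$$

The last term is at least $-C|w_1-w_2||\xi_1-\xi_2|$. Hence $w^T\tilde M+\Pi$ is convex for $\Pi=C'(|\xi|^2+|w|^2)$ with $C'$ large, and so is $H+\Pi=\max\{w^T\tilde M-\eta'+\Pi,\Pi\}$. The term $\Pi$ does not depend on $A$, so it cancels when two expectations are compared.

The same argument covers item 2, which has $r+1\le d$ variables. The functions in item 1 are convex in $n\le d$ variables. After rescaling by a constant, Lemma 2 applies to all these families at once. It gives $k$ atoms and error at most $C(K+LD)k^{-(d+3)/(2d)}$. Choosing $k$ so that this is at most $\rho/8$ completes the proof. □

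### A.6 Proof of Theorem 3

The inner inclusion bounds errors from one side only. We will turn that into an $L_1$ bound, and then show that an $L_1$ bound forces many atoms. Constants here depend only on $n$ and $\mathcal P$.

Let $J$ be a large integer and $\mathbb G=\{0,1/J,\dots,1-1/J\}$. Put

$$\mathcal T=(\mathbb G\cup(1+\mathbb G))^{n-1}\times\mathbb G^r\times\mathbb G,\qquad\mathcal T_0=\mathbb G^d\subseteq\mathcal T,\qquad T=J^d .$$

Choose an injective affine map $\omega\mapsto w(\omega)$ from $[0,1]^r$ into $\mathcal P$. Since weights sum to one, there are $e^1,\dots,e^r\in\mathbb R^m$ with $w(\omega)^Te^j=\omega_j$. For $t=(s,u,b)\in\mathcal T$ and $\xi\in\mathbb G^{n-1}$, define

$$V_t(\xi)=\Big(b-\tfrac12\operatorname{dist}(\xi-s,2\mathbb Z^{n-1})^2\Big)\mathbf 1+\sum_ju_je^j,\qquad X_t(\xi,\omega)=w(\omega)^TV_t(\xi).$$

Then $|X_t|\le d$. By periodicity, the multiset $\{V_t(\xi):t\in\mathcal T\}$ does not depend on $\xi$. For a function $\Psi(\xi,\omega,\eta)$, let $\langle\Psi\rangle$ be the average of $\int_{-d-1}^d\Psi\,d\eta$ over $(\xi,\omega)\in\mathbb G^{d-1}$.

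The next lemma extracts a large subfamily with an $\ell_1$ lower bound, in the manner of Elton (1983).

**Lemma 3** *There is $I\subseteq\mathcal T_0$ with $|I|\ge cT$ such that, for all $z\in\mathbb R^I$ with $\sum_tz_t=0$,*

$$\Big\langle\Big|\sum_{t\in I}z_t(X_t-\eta)_+\Big|\Big\rangle\ge cJ^{-(d+3)/2}\|z\|_1 .$$

*Proof:* Fix a nonzero, real, even Schwartz function $\psi$ whose Fourier transform is supported in $\{1/2\le|\alpha|\le1\}$. Put $\psi_t=\psi(J(X_t-\eta))$ for $t\in\mathcal T_0$. Let $\Omega=\mathbb G^{d-1}\times[-d-1,d+1]$ carry the product of the uniform probability and Lebesgue measure.

*An upper bound in $L_2$.* Write $\mathrm e(y)=e^{2\pi iy}$. By Plancherel's theorem,

$$\int_{\mathbb R}\Big|\sum_tz_t\psi_t\Big|^2d\eta=\frac1J\int|\hat\psi(\alpha)|^2\Big|\sum_tz_t\,\mathrm e(\alpha JX_t)\Big|^2d\alpha .$$

For $t\in\mathcal T_0$, write $(s,u)=k/J$ and $(\xi,\omega)=j/J$ with integer vectors $k,j$. Then

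$$JX_t=Jb+\langle j,k\rangle/J-J|s|^2/2-J|\xi|^2/2 .$$

The large sieve (Montgomery and Vaughan 1973) states that a matrix $(\mathrm e(j\alpha_k))$ with $0\le j<J$ has squared operator norm at most $J+1/\delta$ if the $\alpha_k$ are $\delta$-separated modulo 1. For $1/2\le|\alpha|\le1$, the points $\alpha k/J$ with $0\le k<J$ are $1/(2J)$-separated modulo 1, so the bound is $3J$.

Apply this in each of the $d-1$ coordinates. The average over $j$ of $|\sum_tz_t\mathrm e(\alpha JX_t)|^2$ is then at most $3^{d-1}\sum_k|\sum_bz_{k,b}\mathrm e(\alpha Jb)|^2$. The numbers $Jb$ are distinct integers, so integration over $|\alpha|\le1$ gives

$$\Big\|\sum_tz_t\psi_t\Big\|_{L_2(\Omega)}^2\le C|z|^2/J\qquad\text{for all }z\in\mathbb R^{\mathcal T_0}.\tag{A.6}$$

*A lower bound for random signs.* Summing first over $b$ shows that $\sum_t\psi_t^2\le CJ^{d-1}$ pointwise. Also $\int_\Omega\psi_t^2\ge c/J$. Khintchine's inequality gives

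$$E\Big\|\sum_t\sigma_t\psi_t\Big\|_{L_1(\Omega)}\ge c\int_\Omega\Big(\sum_t\psi_t^2\Big)^{1/2}\ge cTJ^{-(d+1)/2}.\tag{A.7}$$

*Extraction.* Let $\mathcal Y$ be the set of vectors $y=(J^{(d+1)/2}\int_\Omega\phi\psi_t)_{t\in\mathcal T_0}$, where $\phi$ ranges over measurable functions with $|\phi|\le1$. By (A.6) and duality, $|y|^2\le CT$ on $\mathcal Y$. By (A.7), $E\sup_{\mathcal Y}\sum_t\sigma_ty_t\ge cT$.

Truncating the coordinates of $y$ to $[-B,B]$ changes $y$ by at most $CT/B$ in $\ell_1$. Take $B$ to be a large constant, truncate, and divide by $B$. We obtain $\mathcal Y'\subseteq[-1,1]^T$ with $E\sup_{\mathcal Y'}\sum_t\sigma_ty_t\ge\theta T$ for a constant $\theta\in(0,1)$.

Let $\mathcal N$ be the covering number of $\mathcal Y'$ at radius $\theta/2$ in the norm $|y|/\sqrt T$. The maximal inequality for finite sets gives $\theta T\le\theta T/2+\sqrt{2T\ln\mathcal N}$, so $\ln\mathcal N\ge\theta^2T/8$.

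Theorem 1 of Mendelson and Vershynin (2003) bounds the covering number at radius $\rho\in(0,1)$ of a subset of $[-1,1]^T$ by $(2/\rho)^{C|I|}$, where $I$ is a largest $c\rho$-shattered set of coordinates. Shattering means that there are levels $h_t$ such that every pattern of the alternatives $y_t\le h_t$ and $y_t\ge h_t+c\rho$, $t\in I$, occurs in the set. Hence $|I|\ge cT$.

Truncation is monotone and 1-Lipschitz. So for $z\in\mathbb R^I$, the sign pattern of $z$ and its opposite yield $y,y'\in\mathcal Y$ with $\sum_{t\in I}z_t(y_t-y_t')\ge c\|z\|_1$. It follows that

$$\Big\|\sum_{t\in I}z_t\psi_t\Big\|_{L_1(\Omega)}\ge cJ^{-(d+1)/2}\|z\|_1.\tag{A.8}$$

*Return to positive parts.* Let $\Psi=\sum_tz_t(X_t-\eta)_+$. Two integrations by parts give

$$\sum_tz_t\psi_t=J\int\Psi(\xi,\omega,\eta+y/J)\,\psi''(y)\,dy .$$

If $\sum_tz_t=0$, then $\Psi$ is constant in $\eta$ for $\eta\le-d$ and zero for $\eta\ge d$. The integral of $|\Psi|$ over any interval of length $2d+2$ is therefore at most $C\int_{-d-1}^d|\Psi|\,d\eta$. So the left side of (A.8) is at most $CJ\langle|\Psi|\rangle$. □

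We now prove Theorem 3. It suffices to construct, for small $\epsilon\le\iota\le1$, a convex $M$ on $\mathbb R^n$ whose Lipschitz constant and value at the origin are bounded by $C$, using only points in a fixed bounded set. A homothety moves that set into $\mathcal X$. Multiplying $M,\epsilon,\iota$ by one small constant then gives (A2) and (A3), and puts all values of $z$ and $\eta$ used below in $[-K,K]$.

*The instance.* Shrink $I$ by a factor of at most 4 so that $|I|$ is a square. The Margulis–Gabber–Galil expanders (Hoory et al. 2006, Section 8) provide permutations $\pi_1,\dots,\pi_4$ of $I$ with

$$\sum_{i=1}^4|I'\triangle\pi_i(I')|\ge c|I'|\qquad\text{for all }I'\subseteq I\text{ with }|I'|\le|I|/2.\tag{A.9}$$

Extend them to $\mathcal T$ by the identity, and let $\pi_0$ be the identity. The scenarios are labeled by $\mathcal T\cup\{*\}$. The law $P$ gives mass $1/2$ to $*$ and spreads the rest uniformly over $\mathcal T$.

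Let $x(\zeta)=(\zeta,|\zeta|^2)$ for $\zeta\in\mathbb R^{n-1}$, and let $o=(2,0,\dots,0)\in\mathbb R^{n-1}$. We use the points

$$x^{i,\xi}=x(\xi+io)\quad(0\le i\le4,\ \xi\in\mathbb G^{n-1}),\qquad y=x(5o),\qquad x'=x(6o),\qquad x''=x(7o).$$

The benchmark is $y$. Prescribe, for $t\in\mathcal T$,

$$M(x^{i,\xi},t)=V_{\pi_i(t)}(\xi),\qquad M(x^{i,\xi},*)=(d+2\iota-2\epsilon)\mathbf 1,$$

$$M(y,t)=V_t(0),\qquad M(y,*)=d\,\mathbf 1 .$$

For every scenario $t$, including $*$, let

$$\mu(t)=\sum_{i=0}^4\big\langle H(x^{i,\xi},\eta,w(\omega),t)-H(y,\eta,w(\omega),t)\big\rangle ,$$

so that $|\mu(t)|\le C$. Prescribe $M(x',t)=-(B+\mu(t))\mathbf 1$ and $M(x'',t)=-(B+\mathbf 1\{t\in I\})\mathbf 1$. The constant $B$ is chosen so that both vectors lie below $M(y,t)$ in every coordinate.

*Convex extension.* Fix a scenario and a coordinate of $M$, and let $U(\zeta)$ be the value prescribed at $x(\zeta)$. For each prescribed $\zeta_0$ there is a vector $\ell$ with $|\ell|\le C$ such that, at all prescribed $\zeta$,

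$$U(\zeta)\ge U(\zeta_0)+\langle\ell,\zeta-\zeta_0\rangle-C_1|\zeta-\zeta_0|^2.\tag{A.10}$$

Within one grid, this follows by replacing the distance to $2\mathbb Z^{n-1}$ with the distance to the lattice point that is nearest at $\zeta_0$. For constant data take $\ell=0$. The five grids and the three single points are at distance at least 1 from one another, so a large constant $C_1$ handles all other pairs.

The right side of (A.10) is an affine function of $x(\zeta)$ with bounded coefficients. The maximum of these affine functions over $\zeta_0$ is the required extension.

*Consequences of the inclusion.* Let $Q=(p_t)$ satisfy $S^{-\epsilon}\subseteq S_Q^0$. At $x'$ we have $g_P\le-\iota\le-\epsilon$. So $(-B-E_P\mu+\epsilon,\,x')$ belongs to $S^{-\epsilon}$, and hence to $S_Q^0$. The same argument applies at $x''$. We obtain

$$E_Q\mu\ge E_P\mu-\epsilon,\qquad Q(I)\ge P(I)-\epsilon\ge c,\tag{A.11}$$

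where the last inequality holds for small $\epsilon$.

At $x^{i,\xi}$ the contributions of $\mathcal T$ to $g_P$ cancel, by the invariance of the multiset $\{V_t(\xi)\}$. For all $w\in\mathcal P$ and all $\eta$, this leaves

$$g_P(x^{i,\xi},\eta,w)=\tfrac12\big[(d+2\iota-2\epsilon-\eta)_+-(d-\eta)_+\big]-\iota\le-\epsilon,$$

with equality for $\eta\le d$. Taking $z$ large, the inclusion gives $g_Q\le0$ at these points. So the functions

$$\Psi_i(\xi,\omega,\eta):=(g_Q-g_P)(x^{i,\xi},\eta,w(\omega))$$

are at most $\epsilon$ for $\eta\le d$. By (A.11), $\sum_i\langle\Psi_i\rangle=E_Q\mu-E_P\mu\ge-\epsilon$. Since $|\Psi_i|=2(\Psi_i)_+-\Psi_i$, we conclude that $\sum_i\langle|\Psi_i|\rangle\le C\epsilon$.

On the other hand,

$$\Psi_i-\Psi_0=\sum_{t\in I}\big(p_{\pi_i^{-1}(t)}-p_t\big)(X_t-\eta)_+,$$

and the coefficients sum to zero. Lemma 3 gives

$$\sum_{i=1}^4\sum_{t\in I}\big|p_{\pi_i^{-1}(t)}-p_t\big|\le C\epsilon J^{(d+3)/2}.\tag{A.12}$$

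Suppose that $Q$ has at most $|I|/2$ atoms. Apply (A.9) to the level sets $\{t\in I:p_t>\theta\}$ and integrate over $\theta>0$. This shows that the left side of (A.12) is at least $cQ(I)$, which is at least a positive constant by (A.11). For $J=\lfloor(c_1/\epsilon)^{2/(d+3)}\rfloor$ with a small constant $c_1$, this is a contradiction. Hence $Q$ has more than $|I|/2\ge c\,\epsilon^{-2d/(d+3)}$ atoms. □

### A.7 Proof of Proposition 3

Since each row of $A$ sums to one,

$$M_i(x,A)=\Big(1-\sum_jx_j\Big)+\sum_{j:\,x_j>0}x_j\,(1-A_{ij}/x_j)_+ .$$

This is a convex combination of the constant 1 and the functions $(1-A_{ij}e^s)_+$ with $s=\ln(1/x_j)\ge0$. These functions take values in $[0,1]$ and are 1-Lipschitz in $s$.

For each pair $(i,j)$ and integer $k\ge0$, apply Lemma 1 to the class with $s\in[k,k+1]$, after mapping $[0,1]$ onto $[-1,1]$. We may take $|\mathcal G_l|\le2^{l+1}$. Map the elements of $\mathcal G_l$ back to $[0,1]$ and give them the length $\ln(2mn)+(k+2l+2)\ln2$. Give the constant function the length $\ln2$. Then $\sum e^{-\ell}\le1$.

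Because $\sum_jx_j\ln(1/x_j)\le\ln(n+1)$, every $U=w^TM(x,\cdot)$ is a mixture with mean length at most $\ln(2mn)+\ln(n+1)+5$. Negative values of $\eta$ give the same sampling error as $\eta=0$, and values above 1 give none. Proposition 1 therefore yields $P(\Delta_N>\epsilon/2)\le(2mn)^Ce^{-N\epsilon^2/2}$, and (2.1) completes the proof. □
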